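# On Multi-Cascade Influence Maximization: Worst-Case Ratio, Matching Hardness and a Rounding Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-cascade influence maximization, a new cascade is seeded against existing ones, and arbitrary activation functions settle simultaneous arrivals. The known guarantee for this problem, due to Tong, Wang and Dong, is a data-dependent ratio that can be arbitrarily small even at out-degree two. We determine the worst-case approximability up to an additive constant. Let $\lambda$ be the expected out-degree of an optimal seed set per unit of budget. We give a polynomial-time algorithm that retains the data-dependent ratio and also achieves the factor $(\lambda+11)/2$, up to sampling error, for any number of cascades and any activation functions. Conversely, for every $d\ge3$, no factor below $d/2$ is achievable at out-degree $d$ unless $NP\subseteq BPP$. We also show that the original algorithm achieves the factor $O(\lambda+1)$ within its original running time, and that a single seed set can be within the factor $\lambda+2$ for all activation functions at once.

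## I. Introduction

Influence Maximization (**IM**) asks for $k$ seed nodes whose cascade reaches as many users as possible [2]. Tong, Wang and Dong [1] formulated the *Multi-cascade Influence Maximization* (**MIM**) problem, in which other cascades are already present and each user breaks ties by an arbitrary activation function. The objective is neither monotone nor submodular.

Their main theorem concerns the Reverse Sandwich (**RS**) algorithm. On a network with $n$ nodes and $m$ edges, RS attains the ratio $(1-\epsilon)\gamma-\epsilon$ with probability $1-1/N$, where $\gamma$ depends on the instance and on the samples. This bound is void once $\gamma\le\epsilon$, which happens on very simple networks (Sec. VI-A). Here we ask what can be guaranteed on every instance.

The answer depends on how many users an optimal seed reaches in one step. With $p_{(u,w)}$ denoting the propagation probabilities, put
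$$\lambda_u=\sum_{(u,w)\in E}p_{(u,w)},\qquad \lambda(S)=\frac1k\sum_{u\in S}\lambda_u,\qquad \lambda=\lambda(S_{opt}).$$
Thus $\lambda\le\lambda_{\max}:=\max_u\lambda_u$, which is at most the maximum out-degree. Our algorithms do not need to know $\lambda$.

**Hardness Analysis.** For every integer $d\ge3$, we rule out every factor below $d/2$ on networks of out-degree $d$. Two existing cascades and node-wise priority orders suffice. Without a degree bound, both the maximization and the minimization forms of MIM are NP-hard to approximate within $n^{1-\eta}$ for every $\eta>0$.

**Algorithm Design.** Theorem 3 strengthens the main theorem of [1] as follows.

| Algorithm | Ratio | Running time |
|---|---|---|
| RS, as analyzed in [1] | $(1-\epsilon)\gamma-\epsilon$ | $O\big((m+n)(\ln N+k\ln n)/\epsilon^2\big)$ |
| RS, Theorem 3(a) | $(1-\epsilon)\max\{\gamma,\frac{1-1/e}{\lambda+2}\}$ | the same |
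| Advance-and-Thin, Theorem 3(b) | $(1-\epsilon)\max\{\gamma,\frac{2}{\lambda+11}\}$ | polynomial |

The best polynomial-time factor on instances with $\lambda\le d$ therefore lies between $d/2$ and $d/2+5.5$.

The Advance-and-Thin (**AT**) algorithm solves a linear program and rounds its solution in two ways. *Advancing* moves the fractional seeds one step forward, which turns ties into outright wins and dilutes the seeds by a factor $\lambda$. A user who is won only through two or more seeds has two chances to survive this dilution. *Thinning* recovers the remaining users, whom one seed wins when no other seed interferes.

AT uses at most $k$ seeds. If exactly $k$ are required, as in the formulation of [1], we obtain $(\frac12+\eta)\lambda_{\max}+O_\eta(1)$, so the leading constant is still optimal. Like [1], we take every node to be a candidate by default, and we show that this assumption cannot be dropped.

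**Roadmap.** Sec. II reviews earlier work and Sec. III fixes the model. Secs. IV and V give the lower bounds and the algorithm. Sec. VI treats variants, and Sec. VII lists open questions. Longer proofs are deferred to the appendix.

## II. Related Work

**Influence Maximization and Reverse Sampling.** For one cascade the objective is submodular, and the greedy algorithm has ratio $1-1/e$ [2]. Reverse sampling makes this algorithm fast [3], [4]. Seddighin [5] and Zhang [6] recently removed the factor $k$ from its running time. These results concern speed in the submodular case, whereas our subject is the ratio in the general case.

**Multi-cascade Diffusion.** Constant ratios are known for particular two-cascade rules that preserve submodularity [7], [8]. For general activation functions, the closest work is [1], whose model and samples we use. It excludes the factor $n^{1/\mathrm{poly}\log\log n}$ for maximization under the Exponential Time Hypothesis, using a restricted candidate set. We know of no earlier worst-case factor for this model that is independent of the network size.

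**Sandwich Approximation Strategy.** RS follows the strategy of Lu, Chen and Lakshmanan [9], which optimizes submodular upper and lower bounds and yields data-dependent ratios. It remains a standard approach to non-submodular influence problems [10].

**Rounding and Sparsification.** Playing next to an opponent is a familiar device in Voronoi games on bounded-degree graphs [11], and advancing is a stochastic relative of it. Isolating one element by subsampling is the usual method for unique coverage [12]. We use dependent rounding [13] as a black box. Our degree lower bound rests on the PCP of Minzer and Zheng [16] and on the subsampling method of Trevisan [14], as sharpened by Lee and Manurangsi [15]. Together these give $(\frac12-o(1))d$-hardness for 2-CSPs of degree $d$. We need a variant that is exactly regular and controls partial labelings, and we prove it below.

## III. Preliminaries

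### A. Diffusion Model

We use the Independent Multi-Cascade model of [1]. Each edge of a directed graph $G=(V,E)$ has a probability $p_{(u,w)}\in(0,1]$. The existing cascades $c_1,\dots,c_L$ have known seed sets, whose union is $T$. The new cascade is $c_{new}$.

**Definition 1 (Diffusion Process).** All seeds become active at step $0$. A node $u$ activated at step $t$ tries once, at step $t+1$, to pass its cascade to each inactive out-neighbor $w$. The attempt succeeds independently with probability $p_{(u,w)}$. Active nodes never change their cascade.

**Definition 2 (Activation Function).** When $v$ is first reached, its activation function $F_v$ receives the successful (neighbor, cascade) pairs and selects one of the cascades occurring in them. It also selects among the cascades that have $v$ as a common seed. It is *total-order-based* if it always picks the best available cascade in a ranking specific to $v$.

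We assume only that each $F_v$ can be evaluated in polynomial time.

### B. Problem Formulation

Let $f(S)$ be the expected number of $c_{new}$-active nodes when $c_{new}$ is seeded at $S$.

**Problem 1 (MIM).** Given $k\ge1$ and a candidate set $V_c$, choose $S\subseteq V_c$ with $|S|\le k$ to maximize $f(S)$ (**Max-MIM**) or to minimize $n-f(S)$ (**Min-MIM**). The *exact version* requires $|S|=k$.

Unless stated otherwise, $V_c=V$. We write $S_{opt}$ for an optimal set and $OPT=f(S_{opt})$. The hardness results hold for both versions, and the guarantees hold against the optimum of either version. For Max-MIM, *factor* $\alpha$ and *ratio* $1/\alpha$ both mean $f(S)\ge OPT/\alpha$.

**Remark 1.** We assume $k\le|V\setminus T|$, since otherwise the factor $2$ is immediate. Indeed, let $T'$ consist of the existing seeds that adopt $c_{new}$ when selected. Selecting $V\setminus T$ and then nodes of $T'$ gives influence at least $\min\{k,|V\setminus T|+|T'|\}$, while $OPT\le|V\setminus T|+\min\{k,|T'|\}$.

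## IV. Hardness Analysis

Our reductions use ties to evaluate circuits. An *input node* is a node outside $T$ with no in-edges. It is read as true when it belongs to $S$.

**Lemma 1.** Let $P$ and $Q$ be circuits of AND and OR gates on a set of input nodes, and let $K\ge1$. One can construct a *block*, consisting of a core of size polynomial in the circuits and a directed *reward path* of $K$ nodes, with the following properties.

1. Each input sends one edge into the block, and no edge leaves the block.
2. Block nodes have out-degree at most $2$, all probabilities are $1$, and the activation functions are total-order-based with two existing cascades.
3. Suppose $S$ contains no block node. If $P(S)=1$ and $Q(S)=0$, the whole reward path is $c_{new}$-active. Otherwise none of it is.

If the condition on $Q$ is omitted, one existing cascade suffices.

*Proof.* See Appendix A. ∎

### A. Hardness at Bounded Degree

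**Problem 2 (Label Cover).** An instance is a bipartite graph with left and right alphabets $\Sigma_1,\Sigma_2$ and a map $\phi_\alpha:\Sigma_1\to\Sigma_2$ for each edge $\alpha$. An edge is satisfied if both ends are labeled and $\phi_\alpha$ sends the left label to the right one. The *value* is the largest satisfiable fraction of the edges. The *alphabet size* is $|\Sigma_1|+|\Sigma_2|$.

**Lemma 2 ([16, Theorem 1.3]).** For every $\delta>0$ there are arbitrarily large constants $q$ for which it is NP-hard to distinguish instances of alphabet size $q$ with value at least $1-\delta$ from those with value at most $q^{-(1-\delta)}$.

When $V_c=V$, a solution may divide its budget between labels and nodes inside blocks. We therefore need to show that a label earns at most about one edge, however many labels are bought.

**Lemma 3.** Fix an integer $d\ge1$ and $\delta\in(0,1/3]$, and let $q$ be sufficiently large. A randomized polynomial-time reduction turns an instance of alphabet size $q$ into a $d$-regular instance on some number $k$ of vertices, with the same alphabets and with parallel edges allowed, such that:

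1. The value does not decrease.
2. If the original value is at most $q^{-(1-\delta)}$, then with probability at least $15/16$, for all $j$, every labeling of $j$ vertices satisfies at most $j+3\delta k$ edges.

*Proof.* See Appendix B. ∎

**Theorem 1.** Let $d\ge3$ be an integer and $\eta>0$. Unless $NP\subseteq BPP$, no randomized polynomial-time algorithm approximates Max-MIM within $d/2-\eta$ on networks of maximum out-degree $d$. This holds with $V_c=V$, all probabilities equal to $1$, two existing cascades and total-order-based activation functions.

*Proof.* See Appendix C. ∎

### B. Hardness in the Remaining Cases

The next theorem shows why a useful guarantee must concern Max-MIM with unrestricted candidates, and must involve a parameter other than $n$. It strengthens both hardness results of [1].

**Theorem 2.** For every $\eta>0$, the following are NP-hard to approximate within $n^{1-\eta}$, with one existing cascade and all probabilities equal to $1$:

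- (a) Max-MIM with a restricted candidate set, out-degree at most $2$ and total-order-based activation functions;
- (b) Min-MIM with $V_c=V$ and total-order-based activation functions;
- (c) Max-MIM with $V_c=V$.

*Proof.* See Appendix D. ∎

## V. Algorithmic Framework

### A. Reverse Sampling and a Tighter Upper Bound

**Definition 3 (RR-tuple [1]).** Choose a root $v$ uniformly from $V$, and let $\{v\}$ be the first layer. While the current layer is nonempty and disjoint from $T$, test every edge that enters it from a node in none of the layers built so far. A tested edge $(u,w)$ is *live* with probability $p_{(u,w)}$. The start nodes of the live edges form the next layer.

The tuple $R$ records the live tested edges, the union $\overline S_v$ of all layers, and the union $\underline S_v$ of the layers disjoint from $T$.

Let $g(S,R)$ indicate whether $v$ becomes $c_{new}$-active when the diffusion runs on the recorded graph with all probabilities $1$. It depends on $S$ only through $S\cap\overline S_v$.

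**Lemma 4 ([1, Theorem 2, its proof, and Corollary 1]).** For every $S$, we have $f(S)=n\,\mathbb E[g(S,R)]$. For every $S$ and $R$,
$$\mathbf 1[S\cap\underline S_v\ne\emptyset]\le g(S,R)\le\mathbf 1[S\cap\overline S_v\ne\emptyset].$$

Hence $f^-\le f\le f^+$ for the monotone functions
$$f^-(S)=n\Pr[S\cap\underline S_v\ne\emptyset],\qquad f^+(S)=n\Pr[S\cap\overline S_v\ne\emptyset].$$
Put $OPT^-=\max_{|S|\le k}f^-(S)$. Since $v\in\underline S_v$ whenever $v\notin T$, we have $f^-(S)\ge|S\setminus T|$, and so $k\le OPT^-\le OPT$.

Write $\mathcal G,\mathcal G^-,\mathcal G^+$ for the sample-average estimates of $f,f^-,f^+$. RS computes greedy $k$-sets $S^-$ and $S^+$ for $\mathcal G^-$ and $\mathcal G^+$. It returns the one with larger $\mathcal G$, denoted $S_{RS}$. If $S^\circ$ is a feasible maximizer of $\mathcal G$, the data-dependent ratio is
$$\gamma=\Big(1-\frac1e\Big)\max\Big\{\frac{\mathcal G(S^+)}{\mathcal G^+(S^+)},\frac{\mathcal G^-(S^\circ)}{\mathcal G(S^\circ)}\Big\}.$$
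The greedy guarantee for coverage gives $\mathcal G(S_{RS})\ge\gamma\,\mathcal G(S^\circ)$ [9].

The bound $f^+$ gives full credit to every node of $\overline S_v$. We halve the credit of the nodes that cannot win the root alone.

**Definition 4 (Solo Winners).** Let $W_R=\{u\in\overline S_v:g(\{u\},R)=1\}$. For $z\in[0,1]^V$, write $z(X)=\sum_{u\in X}z_u$ and define
$$U(z)=n\,\mathbb E\Big[\min\Big\{1,\ \tfrac12z(\overline S_v)+\tfrac12z(W_R)\Big\}\Big].$$

**Lemma 5.** For every $S$, $f(S)\le U(\mathbf 1_S)$.

*Proof.* If $g(S,R)=1$, then $S\cap\overline S_v$ either has at least two nodes or is a single node of $W_R$. In both cases the minimum equals $1$. ∎

The sample-average estimate $\widehat U$ of $U$ is a sum of minima of linear functions. It can therefore be maximized over a polytope by linear programming.

### B. Rounding the Estimator

**Lemma 6 (Dependent Rounding [13]).** Given $y\in[0,1]^V$, one can sample in polynomial time a set $A=\mathrm{Round}(y)$ such that $|A|\le\lceil y(V)\rceil$, $\Pr[u\in A]=y_u$ for all $u$, and, for all $X\subseteq V$,
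$$\Pr[X\subseteq A]\le\prod_{u\in X}y_u,\qquad \Pr[X\cap A=\emptyset]\le\prod_{u\in X}(1-y_u).$$

**Advancing.** For $\Lambda>0$, the *$\Lambda$-advance* of $z$ is the vector $y$ given by
$$y_w=\min\{1,x_w/\Lambda\},\qquad x_w=\sum_{(u,w)\in E}z_u\,p_{(u,w)}.$$
If $\sum_uz_u\lambda_u\le\Lambda k$, then $y(V)\le k$, so $\mathrm{Round}(y)$ respects the budget.

The next lemma is the key step. It converts mass on $\overline S_v$ into seeds in $\underline S_v$, where activation functions are irrelevant. It allows $z$ to put mass on existing seeds.

**Lemma 7.** Let $z\in[0,1]^V$, let $y$ be its $\Lambda$-advance, and let $A=\mathrm{Round}(y)$. For every $r>0$,
$$n\,\mathbb E\big[\min\{r,z(\overline S_v)\}\big]\le z(V)+(\Lambda+r)\,\mathbb E[f^-(A)].$$

*Proof.* Let $(u_1,w_1),\dots,(u_J,w_J)$ be the edges tested in Definition 3, in order. The number $J\le m$ is random. Let $\xi_i$ indicate that the $i$-th edge is live, and put
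$$Z=\sum_{i\le J}z_{u_i}\xi_i,\qquad a_i=z_{u_i}p_{(u_i,w_i)},\qquad \pi_0=1,\qquad \pi_i=\pi_{i-1}e^{-a_i/\Lambda}.$$
Each node of $\overline S_v\setminus\{v\}$ starts a live tested edge, so $z(\overline S_v)\le z_v+Z$. Since $n\,\mathbb E[z_v]=z(V)$, it remains to bound $n\,\mathbb E[\min\{r,Z\}]$.

A minimum is at most any convex combination, and $\pi_i$ is nonincreasing. Thus
$$\min\{r,Z\}\le\pi_JZ+(1-\pi_J)r\le\sum_{i\le J}\pi_iz_{u_i}\xi_i+r(1-\pi_J).$$
The root and $\xi_1,\dots,\xi_{i-1}$ determine whether $i\le J$, which edge is tested next, and the value $\pi_i$. No edge is tested twice. The last sum therefore has the same expectation as $\sum_{i\le J}\pi_ia_i$. Moreover,
$$\pi_ia_i\le\Lambda\pi_i(e^{a_i/\Lambda}-1)=\Lambda(\pi_{i-1}-\pi_i).$$
Telescoping gives $\mathbb E[\min\{r,Z\}]\le(\Lambda+r)\,\mathbb E[1-\pi_J]$.

Finally, the tested edges are distinct and all end in $\underline S_v$. For each fixed tuple, Lemma 6 gives
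$$\pi_J\ge\prod_{w\in\underline S_v}e^{-x_w/\Lambda}\ge\prod_{w\in\underline S_v}(1-y_w)\ge\Pr_A[A\cap\underline S_v=\emptyset].$$
Hence $n\,\mathbb E[1-\pi_J]\le\mathbb E[f^-(A)]$. ∎

**Corollary 1.** If $|S|\le k$ and $r>0$, then
$$n\,\mathbb E[\min\{r,|S\cap\overline S_v|\}]\le(\lambda(S)+r+1)\,OPT^-.$$
In particular, $OPT\le(\lambda+2)\,OPT^-$.

*Proof.* Take $z=\mathbf 1_S$, let $\Lambda$ decrease to $\lambda(S)$, and use $k\le OPT^-$. For $r=1$ the left side is $f^+(S)\ge f(S)$. ∎

**Thinning.** Lemma 7 with $r=2$ pays for the term $z(\overline S_v)$ in $U$. The term $z(W_R)$ matters only when $z(\overline S_v)<2$. On those tuples the total mass is small enough to isolate a solo winner.

**Lemma 8.** Let $z$ and $A$ be as in Lemma 7, and let $B=\mathrm{Round}(z/4)$. Then
$$2U(z)\le z(V)+(\Lambda+2)\,\mathbb E[f^-(A)]+8\,\mathbb E[f(B)].$$

*Proof.* Fix a tuple with $z(\overline S_v)<2$. For $u\in W_R$, Lemma 6 gives
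$$\Pr[B\cap\overline S_v=\{u\}]\ge\frac{z_u}4-\sum_{u'\in\overline S_v\setminus\{u\}}\frac{z_uz_{u'}}{16}\ge\frac{z_u}8.$$
These events are disjoint, and each implies $g(B,R)=1$. Hence $z(W_R)\le8\,\mathbb E_B[g(B,R)]$, and so
$$\min\{2,z(\overline S_v)+z(W_R)\}\le\min\{2,z(\overline S_v)\}+8\,\mathbb E_B[g(B,R)].$$
This inequality is trivial when $z(\overline S_v)\ge2$. Take expectations over $R$, multiply by $n$, and apply Lemma 7 with $r=2$. ∎

### C. Parameter Setting

Since $OPT\ge k\ge1$, a small additive sampling error is enough. We do not optimize the polynomial.

**Lemma 9.** Let $\delta\in(0,1/2)$. With $l=O\big(n^2\delta^{-2}(n\ln(n/\delta)+\ln N)\big)$ independent tuples, the following holds with probability at least $1-1/(4N)$:
$$|\mathcal G(S)-f(S)|\le\delta\ \text{ for all }S\subseteq V,\qquad|\widehat U(z)-U(z)|\le\delta\ \text{ for all }z\in[0,1]^V.$$

*Proof.* Each estimate averages $l$ independent variables in $[0,n]$. By Hoeffding's inequality, it errs by more than $\delta/2$ with probability at most $2\exp(-l\delta^2/(2n^2))$. Take a union bound over the $2^n$ sets and a grid in $[0,1]^V$ of mesh at most $\delta/(4n^2)$. Both $U$ and $\widehat U$ are $n^2$-Lipschitz in the maximum norm, so leaving the grid adds at most $\delta/2$. ∎

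### D. Advance-and-Thin (AT) Framework

**Algorithm 1 (AT).** The input is an instance, $\epsilon\in(0,1)$ and $N>1$. Set $\delta=\epsilon/5$ and $t=\lceil(n/\delta)\ln(4N)\rceil$.

1. Start a list with any $k$-subset of $V\setminus T$. Add the output of RS, run as in Theorem 3(a) with parameters $\epsilon/2$ and $4N$.
2. Draw fresh tuples as in Lemma 9. Compute each $W_R$ by evaluating $g(\{u\},R)$ for all $u\in\overline S_v$.
3. For each $\Lambda\in\{\delta,2\delta,\dots,\lceil n/\delta\rceil\delta\}$:
   - Maximize $\widehat U(z)$ over $z\in[0,1]^V$, subject to $z(V)\le k$ and $\sum_uz_u\lambda_u\le\Lambda k$.
   - Add to the list $t$ independent roundings of the $\Lambda$-advance of $z$, and $t$ independent roundings of $z/4$.
4. Return the listed set $S_{AT}$ with the largest $\mathcal G$ on the tuples of Step 2.

**Theorem 3.** Consider any number of existing cascades and any activation functions. Let $\epsilon\in(0,1)$ and $N>1$. Each of the following guarantees holds with probability at least $1-1/N$.

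**(a)** After a constant-factor increase in its sample size and running time, RS returns $k$ nodes with
$$f(S_{RS})\ge(1-\epsilon)\max\Big\{\gamma,\ \frac{1-1/e}{\lambda+2}\Big\}\,OPT.$$

**(b)** In time polynomial in the input size, $1/\epsilon$ and $\ln N$, AT returns at most $k$ nodes with
$$f(S_{AT})\ge(1-\epsilon)\max\Big\{\gamma,\ \frac{2}{\lambda+11}\Big\}\,OPT,$$
where $\gamma$ is the ratio of the RS call in Step 1.

*Proof.* See Appendix E. ∎

## VI. Further Discussions

### A. On the Sandwich Algorithm

The following example separates RS from AT. Let $k=1$, $d\ge2$ and $K\ge2$, with all probabilities $1$. Two nodes $a$ and $b$ each point to the first nodes of $d$ paths, and all $2d$ paths are disjoint. The paths below $a$ have $K$ nodes, and those below $b$ have $K+1$. Each first node also has, as an in-neighbor, a private seed of $c_1$ that prefers $c_1$. First nodes below $a$ prefer $c_{new}$, and those below $b$ prefer $c_1$.

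Then $OPT=f(\{a\})=dK+1$, while $f^-(\{a\})=f(\{b\})=1$. With exact expectations in place of sample averages, $S^+=\{b\}$ and $S^-$ is a first node below $b$. Thus $\gamma=(1-1/e)/(dK+1)$ tends to zero as $K$ grows, and RS obtains only $K+1$. Its factor tends to $d=\lambda$, so no reanalysis of the sandwich rule can reach $\lambda/2+O(1)$.

### B. Unknown Activation Functions

Tong, Wang and Dong note that activation functions may be difficult to learn. In the worst case, not knowing them costs asymptotically a factor of two.

**Corollary 2.** Without evaluating any activation function, one can compute in polynomial time a $k$-set $S$ with the following property. With probability at least $1-1/N$, the inequality $f(S)\ge(1-\epsilon)\,OPT/(\lambda+2)$ holds simultaneously for all choices of the activation functions.

*Proof.* See Appendix F. ∎

No single seed set can guarantee a factor below $\lambda+1$. To see this, give every path in Sec. VI-A one node. Once a seed is fixed, pick one of $a,b$ that is not the seed, and let only the nodes below it prefer $c_{new}$. The seed then has influence at most $1$, while $OPT=d+1$.

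### C. Using Exactly $k$ Seeds

Because $f$ is not monotone, padding a thinned set can destroy its value. A different rounding preserves the leading constant.

**Corollary 3.** For every fixed $\eta>0$, the exact version of Max-MIM has a randomized polynomial-time approximation with factor $(\frac12+\eta)\lambda_{\max}+O_\eta(1)$.

*Proof.* See Appendix G. ∎

## VII. Conclusion

With arbitrary activation functions and unrestricted candidates, the optimal polynomial-time factor for Max-MIM is $\lambda/2+O(1)$, unless $NP\subseteq BPP$. It can be attained while keeping the data-dependent guarantee of [1].

**Future Work.** The additive gap of $5.5$ remains open, as does the lower-order term in the exact version. Our results are theoretical, and AT is much slower than RS. It would be useful to know whether the constant $1/2$ can be reached within the running time of RS.

## Appendix: Proofs

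### A. Proof of Lemma 1

Give each input an *entry node*, whose in-neighbors are that input and a private seed of $c_1$. The entry node prefers $c_{new}$. It is activated at step $1$, by $c_{new}$ if the input is in $S$ and by $c_1$ otherwise.

Build $P$ and $Q$ on the entry nodes, with one node per gate. OR nodes prefer $c_{new}$ to $c_1$, and AND nodes prefer $c_1$ to $c_{new}$. Reduce fan-outs to two using trees of relay nodes of in-degree one. Subdivide edges so that all inputs of each gate arrive simultaneously. By induction on depth, a gate is $c_{new}$-active when true and $c_1$-active when false. Append relays so that the outputs of $Q$ and $P$ are activated at steps $D$ and $D+1$, respectively, for some $D$.

To negate $Q$, we use a device from the Min-MIM reduction of [1]. Add a path of $D$ edges starting at a private seed of $c_2$. Its last node and the output of $Q$ point to a new node with ranking $c_1>c_2>c_{new}$. At step $D+1$, this node adopts $c_2$ if $Q(S)=1$ and $c_1$ otherwise.

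This node and the output of $P$ point to an *exit node* with ranking $c_2>c_{new}>c_1$. The exit adopts $c_{new}$ exactly when $P(S)=1$ and $Q(S)=0$. Attach the reward path to the exit. If $Q$ is omitted, attach it to the output of $P$. ∎

### B. Proof of Lemma 3

**Reduction Construction.** Let $E_0$ be the original edge set. Replace each vertex $u$ of degree $D_u$ by $D_u$ copies, so that there are $k=2|E_0|$ copies in all. Perform $d$ independent rounds. In a round, each vertex independently chooses a uniformly random bijection from its edges to its copies. Each $\alpha\in E_0$ then creates an edge with constraint $\phi_\alpha$ between its two assigned copies. Every round adds a perfect matching, so the result is $d$-regular.

**Analysis.** Giving each copy the label of its original proves item 1.

For item 2, put $s=q^{-(1-\delta)}$ and fix a labeling of $j$ copies. Let $\sigma_\alpha$ be the probability that independent uniform copies of the two ends of $\alpha$ satisfy it. Choosing a uniform copy of every vertex yields a partial labeling of the original instance. Hence $\sum_\alpha\sigma_\alpha\le s|E_0|=sk/2$.

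Fix a set $I$ of $t$ (edge, round) pairs. Suppose that $h$ of them belong to one round and meet a vertex $u$. Any prescribed choice of copies of $u$ for these edges has probability either zero or
$$\frac1{D_u(D_u-1)\cdots(D_u-h+1)}\le(D_u!)^{-h/D_u}\le\Big(\frac e{D_u}\Big)^h.$$
Thus every joint choice for the $2t$ ends is at most $e^{2t}$ times as likely as under independent uniform choices. All pairs in $I$ are therefore satisfied with probability at most $e^{2t}\prod_{(\alpha,i)\in I}\sigma_\alpha$. Summing over $I$,
$$\Pr[\text{at least }t\text{ edges are satisfied}]\le e^{2t}\frac{(dsk/2)^t}{t!}\le\Big(\frac{e^3dsk}{2t}\Big)^t.$$

Take $t=j+\lceil3\delta k\rceil\le2k$ and $C=e^3d/(6\delta)\ge1$. Then $(1-\delta)t\ge t-2\delta k\ge j+\delta k$, so the bound is at most $C^{2k}q^{-j-\delta k}$. There are at most $\binom kjq^j$ labelings of $j$ copies. A union bound over these and over $j$ gives failure probability at most $(2C^2q^{-\delta})^k$. For large $q$, this is at most $4^{-k}\le1/16$. ∎

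### C. Proof of Theorem 1

**Reduction Construction.** Fix a small $\delta$, and apply Lemma 3 to an instance from Lemma 2. The result has $k$ vertices and $dk/2$ edges. Create an input node for each (vertex, label) pair. For each edge, create a block on the input nodes of its two ends, with the following circuits:

- $P$ is the OR, over label pairs satisfying the edge, of the AND of the two labels.
- $Q$ is the OR, over pairs of distinct labels of the same end, of the AND of the two labels.

Input nodes have out-degree $d$, and all other nodes have out-degree at most $2$. Let $n_0$ count the nodes outside the reward paths. Set $K=\lceil n_0/\delta\rceil$, and let the budget be $k$.

**Analysis.** If the original value is at least $1-\delta$, select the $k$ input nodes of a best labeling. This gives $OPT\ge(1-\delta)dkK/2$.

In the other case, suppose the conclusion of Lemma 3(2) holds. Let $S$ be any set of at most $k$ nodes, of which $i$ are inputs. At most $k-i$ blocks contain a seed. Label each vertex that has exactly one input node in $S$ with the corresponding label. At most $i$ vertices are labeled.

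A block without seeds has a $c_{new}$-active reward path only if this partial labeling satisfies its edge. There are at most $i+3\delta k$ such blocks. Therefore
$$f(S)\le(1+3\delta)kK+n_0\le(1+4\delta)kK.$$
The gap $\frac d2\cdot\frac{1-\delta}{1+4\delta}$ exceeds $d/2-\eta$ for small $\delta$. The diffusion is deterministic, so $f$ can be evaluated exactly. A $(d/2-\eta)$-approximation would thus decide the problem of Lemma 2 with bounded error. ∎

### D. Proof of Theorem 2

We reduce from Vertex Cover and amplify the gap by a large reward, as in [2]. Let $H$ be a graph with at least one edge, and let $1\le k\le|V(H)|$. Make its vertices input nodes. Let $P$ be the AND, over the edges of $H$, of the OR of their two ends. We use blocks without $Q$, and again let $n_0$ count the nodes outside the reward paths.

(a) Use one block and set $V_c=V(H)$. If a cover of size $k$ exists, then $OPT\ge K$. Otherwise $OPT\le n_0$.

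(b) Use $k+1$ blocks. A cover of size $k$ leaves at most $n_0$ nodes that are not $c_{new}$-active. If there is no such cover, every feasible set misses some block and loses its $K$ reward nodes.

In both cases take $K=n_0^c$. Then $n\le n_0^{c+2}$, and the gap $n_0^{c-1}$ exceeds $n^{1-\eta}$ for a large constant $c$.

(c) Instead of blocks, create $K$ sinks. Each has as in-neighbors all inputs and a private seed of $c_1$. When both cascades arrive together, a sink picks $c_{new}$ exactly if the inputs reaching it cover $H$. If a cover of size $k$ exists, then $OPT\ge K$. Otherwise a sink is won only by selecting it or its private seed, so $OPT\le2k$. Since $n=|V(H)|+2K$, taking $K$ to be a large power of $|V(H)|$ proves the claim. ∎

### E. Proof of Theorem 3

**Part (a).** RS first computes an estimate that, except with probability $1/N$, is at most $OPT^-$. In that event it draws
$$l\ge\frac{2n\big(\ln\binom nk+\ln N\big)}{\epsilon^2\,OPT^-}$$
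fresh tuples [1, Lemmas 8 and 10, Algorithm 6]. Put $\delta=\epsilon/5$. By the Chernoff bound, for a fixed $S$ the inequality
$$|\mathcal G(S)-f(S)|\le\delta\max\{f(S),OPT^-\}\tag{1}$$
fails with probability at most $2\exp(-\delta^2l\,OPT^-/(3n))$. The same holds for $\mathcal G^-$ and $f^-$.

Replace $N$ by $2N$ and multiply $l$ by a suitable constant. Then, with probability at least $1-1/N$, inequality (1) holds for $S_{opt}$ and all $k$-sets, and its analogue holds for a maximizer of $f^-$. On this event,
$$\mathcal G(S_{RS})\ge\mathcal G^-(S^-)\ge(1-1/e)(1-\delta)\,OPT^-\ge OPT^-/2,$$
$$\mathcal G(S_{RS})\ge\gamma\,\mathcal G(S_{opt})\ge(1-\delta)\gamma\,OPT.$$
If $f(S_{RS})<\mathcal G(S_{RS})$, the maximum in (1) is at most $2\mathcal G(S_{RS})$. So in all cases $f(S_{RS})\ge(1-2\delta)\mathcal G(S_{RS})$, and therefore
$$f(S_{RS})\ge(1-\epsilon)\max\{\gamma\,OPT,\ (1-1/e)\,OPT^-\}.\tag{2}$$
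Corollary 1 completes the proof of (a).

**Part (b).** Every listed set has at most $k$ nodes, and every step takes polynomial time. Assume that the RS call succeeds and that the event of Lemma 9 holds. Then $f(S_{AT})\ge f(S)-2\delta$ for every listed $S$. In particular,
$$f(S_{AT})\ge\max\{k,f(S_{RS})\}-2\delta\ge(1-2\delta)f(S_{RS})\ge(1-\epsilon)\gamma\,OPT.$$

Consider an iteration with $\lambda\le\Lambda\le\lambda+\delta$, and let $z$ be its solution. The vector $\mathbf 1_{S_{opt}}$ is feasible in this iteration, so Lemmas 5 and 9 give $OPT\le U(z)+2\delta$.

Fix $z$, let $A$ and $B$ be its two roundings, and put
$$M=\max\{k,\ \mathbb E[f^-(A)],\ \mathbb E[f(B)]\}\ge1.$$
Lemma 8 gives $2U(z)\le(\Lambda+11)M$. Hence
$$2\,OPT\le(\lambda+11+5\delta)M\le(1+\delta)(\lambda+11)M.$$

A random variable $Y\in[0,n]$ satisfies $\Pr[Y\ge\mathbb EY-\delta]\ge\delta/n$. Apply this to $f^-(A)$ and $f(B)$. After $t$ repetitions, except with probability $2/(4N)$, some listed set has influence at least $M-\delta$. Then
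$$f(S_{AT})\ge(1-3\delta)M\ge\frac{1-3\delta}{1+\delta}\cdot\frac{2\,OPT}{\lambda+11}\ge(1-\epsilon)\frac{2\,OPT}{\lambda+11}.$$
The failure probabilities sum to at most $1/N$. ∎

### F. Proof of Corollary 2

In AT, omit RS, the solo winners and the thinned sets. Replace $U$ by $U_1(z)=n\,\mathbb E[\min\{1,z(\overline S_v)\}]$, and select the final set by $\mathcal G^-$. Pad it to size $k$, which cannot decrease $f^-$. No activation function is used, and Lemma 9 holds for these estimates by the same proof.

Let $O$ maximize $f^+(O)/(\lambda(O)+2)$ over $|O|\le k$. This choice does not depend on the activation functions. Consider an iteration with $\lambda(O)\le\Lambda\le\lambda(O)+\delta$, and put $M=\max\{k,\mathbb E[f^-(A)]\}$. Since $f^+(O)=U_1(\mathbf 1_O)$, Lemma 7 with $r=1$ gives
$$f^+(O)\le U_1(z)+2\delta\le(\lambda(O)+2+3\delta)M\le(1+2\delta)(\lambda(O)+2)M.$$
As in Appendix E, the output satisfies $f^-(S)\ge(1-3\delta)M$ with probability at least $1-1/N$. Hence $f^-(S)\ge(1-\epsilon)f^+(O)/(\lambda(O)+2)$. The claim follows from the choice of $O$, because $f^-\le f\le f^+$ for all activation functions. ∎

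### G. Proof of Corollary 3

Fix an integer $r\ge5$ and put $\epsilon=1/r$. If $k<2r$, compare all $k$-sets using Lemma 9. If $n<2k$, any $k$ nodes outside $T$ give the factor $2$.

Otherwise run AT with two changes. First, pad each advanced set to size $k$, which cannot decrease $f^-$. Second, replace thinning as follows: extend $\mathrm{Round}(z)$ to a set $X$ of $2k$ nodes, and let $B$ be a uniformly random $k$-subset of $X$. All listed sets now have size $k$.

Fix a tuple. Since $z(W_R)\le z(\overline S_v)$,
$$\min\{2,z(\overline S_v)+z(W_R)\}\le\min\{2,z(\overline S_v)\}+\min\{1,z(W_R)\}.$$
By Lemma 6, the last term is at most $2(1-e^{-z(W_R)})\le2\Pr[X\cap W_R\ne\emptyset]$.

Suppose $u\in X\cap W_R$ and $j=|X\cap\overline S_v|\le r$. Since $k\ge2r$,
$$\Pr[B\cap\overline S_v=\{u\}\mid X]=\frac12\prod_{i=0}^{j-2}\frac{k-i}{2k-1-i}\ge4^{-r}.$$
For the tuples with $j>r$, split $X$ into two $k$-sets and apply Corollary 1 to each. For every fixed $X$, this gives
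$$n\Pr[|X\cap\overline S_v|>r]\le\frac2r(\lambda_{\max}+r+1)\,OPT^-.$$

Put $M=\max\{k,\ \mathbb E[f^-(A)],\ \mathbb E[f(B)],\ OPT^-/2\}$. Combining these bounds with Lemma 7 yields
$$2U(z)\le\Big(\Lambda+3+2\cdot4^r+\frac8r(\lambda_{\max}+r+1)\Big)M.$$
By (2), the listed set $S_{RS}$ has influence at least $OPT^-/2$. The argument of Appendix E therefore applies with this $M$. It gives the factor
$$(1-1/r)^{-1}\Big(\frac12+\frac4r\Big)\lambda_{\max}+O_r(1).$$
Choose $r$ large in terms of $\eta$. ∎

## References

[1] G. Tong, R. Wang, and Z. Dong, "On multi-cascade influence maximization: Model, hardness and algorithmic framework," arXiv:1912.00272, 2019.

[2] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *KDD*, 2003.

[3] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier, "Maximizing social influence in nearly optimal time," in *SODA*, 2014.

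[4] Y. Tang, X. Xiao, and Y. Shi, "Influence maximization: Near-optimal time complexity meets practical efficiency," in *SIGMOD*, 2014.

[5] S. Seddighin, "Maximizing social influence in almost linear time," arXiv:2609.36236, 2026.

[6] Z. Zhang, "Budget-independent influence maximization in nearly linear time," arXiv:2609.23604, 2026.

[7] C. Budak, D. Agrawal, and A. El Abbadi, "Limiting the spread of misinformation in social networks," in *WWW*, 2011.

[8] Y. Lin and J. C. S. Lui, "Algorithmic design for competitive influence maximization problems," arXiv:1410.8664, 2014.

[9] W. Lu, W. Chen, and L. V. S. Lakshmanan, "From competition to complementarity: Comparative influence diffusion and maximization," *PVLDB*, vol. 9, no. 2, 2015.

[10] X. Chen, "Influence minimization made simple," arXiv:2612.45067.

[11] D. Gerbner, V. Mészáros, D. Pálvölgyi, A. Pokrovskiy, and G. Rote, "Advantage in the discrete Voronoi game," arXiv:1303.0523, 2013.

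[12] E. D. Demaine, U. Feige, M. Hajiaghayi, and M. R. Salavatipour, "Combination can be hard: Approximability of the unique coverage problem," *SIAM J. Comput.*, vol. 38, no. 4, 2008.

[13] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan, "Dependent rounding and its applications to approximation algorithms," *J. ACM*, vol. 53, no. 3, 2006.

[14] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," in *STOC*, 2001.

[15] E. Lee and P. Manurangsi, "Hardness of approximating bounded-degree Max 2-CSP and independent set on k-claw-free graphs," in *ITCS*, 2024; arXiv:2309.04099.

[16] D. Minzer and K. Z. Zheng, "Near optimal alphabet-soundness tradeoff PCPs," in *STOC*, 2024; arXiv:2404.07441.
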